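# LOCAL RENORMALIZATION AND SECOND ORDER BOUNDS FOR INTEGRATED RISK IN THE WHITE NOISE MODEL

Claude

*Autonomous unpublished manuscript*

A change of scale that varies from point to point is used to determine the minimax integrated squared error, over functions with a bounded $k$th derivative, to within $O(\sigma^2(\log 1/\sigma)^{1/(2k+1)})$. Apart from the logarithm this remainder is best possible. The method also covers $L_q$ losses and Lipschitz functions of several variables.

## 1. Introduction.

We study the estimation of a whole function $f$ from the observation

$$dX_t=f(t)\,dt+\sigma\,dW_t,\qquad t\in[0,1]^d,\quad f\in\mathbf F, \tag{1}$$

where $dW$ is Gaussian white noise. For $1<q<\infty$ the minimax integrated risk is

$$R(\mathbf F,\sigma)=\inf_\delta\sup_{f\in\mathbf F}E\int|\delta(t)-f(t)|^q\,dt. \tag{2}$$

Take first $d=1$ and $q=2$. Let $\mathbf F^1$ consist of the functions whose $(k-1)$st derivative is Lipschitz with constant $M$. Let $\mathbf F_{\rm per}$ be the subclass with $f^{(j)}(0)=f^{(j)}(1)$ for $j<k$, and $\mathbf F_1$ the subclass in which these boundary values vanish. For integers $T\ge1$, Theorems 1 and 2 of Low (1993) give

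$$T^{-2k}R(\mathbf F_1,\sigma)\le R(\mathbf F_{\rm per},\sigma T^{-k-1/2})\le T^{-2k}R(\mathbf F^1,\sigma). \tag{3}$$

This identifies the rate $\sigma^{4k/(2k+1)}$. For $k=1$, Low also shows that the normalized risk lies asymptotically between $0.196M^{2/3}$ and $0.424M^{2/3}$. How far apart the two sides of (3) are is left open.

We show that they differ only by a boundary effect. There is a constant $c_k>0$ such that every class between $\mathbf F_1$ and $\mathbf F^1$ satisfies, as $\sigma\downarrow0$,

$$R(\mathbf F,\sigma)=c_kM^{2/(2k+1)}\sigma^{4k/(2k+1)}+O\!\left(\sigma^2\Big(\log\frac M\sigma\Big)^{1/(2k+1)}\right). \tag{4}$$

The same expansion holds for the usual Hölder balls, in which the lower derivatives are bounded as well. Moreover, for some $b_k>0$ and all $\sigma\le M$,

$$R(\mathbf F^1,\sigma)\ge c_kM^{2/(2k+1)}\sigma^{4k/(2k+1)}+b_k\sigma^2. \tag{5}$$

Thus, up to a fractional power of a logarithm, the second term for $\mathbf F^1$ has the size of the risk of estimating one real parameter. Theorem 3 extends (4) to every $q$, and both statements to every $d$ when $k=1$.

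Earlier exact results rest on structure that is absent here. Pinsker (1980) found the constant for ellipsoids, where linear rules are asymptotically minimax. Donoho, Liu and MacGibbon (1990) and Donoho and Johnstone (1998) treat bodies defined by the sizes of orthogonal coefficients. Korostelev (1993) and Donoho (1994) treat Hölder classes under supremum norm loss. The closest second order results that we know of concern ellipsoids. See Belitser and Levit (1995) and, in particular, Allard (2025), who obtains the second term for Sobolev ellipsoids on Lipschitz domains with $d\ge3$. These works start from an explicit formula for the linear minimax risk.

For $\mathbf F^1$, the mere existence of a limiting constant follows by subadditivity from Low's argument. Our contribution is the remainder, which we obtain without a formula for the constant or for a minimax rule. The transformations of Low (1992) and Donoho and Low (1992) rescale the whole interval by one factor. We use a time change that is close to the identity except near the boundary. The information it discards is just enough to locate the boundary values, and the transformed function then lies in a class whose boundary values are known.

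The use of independent blocks comes from Low (1993) and is analogous to Dirichlet–Neumann bracketing. Splitting a Gaussian observation into independent parts is also a familiar device; see Nemirovski (2000).

## 2. Local rescaling properties of F.

Fix integers $k,d\ge1$ with $d=1$ or $k=1$, and put $m=2k+d$. The letter $C$ denotes constants depending only on $k,d,q$. Write $Q_L=[0,L]^d$. When $k=1$, a condition on $f^{(j)}$ for $j<k$ is a condition on $f$ alone.

Let $\mathbf G(L)$ be the following class of functions on $Q_L$. If $d=1$, we require $f^{(k-1)}$ to be Lipschitz with constant 1. If $k=1$, we require $|f(x)-f(x')|\le\sum_i|x_i-x_i'|$. Let $\mathbf G_{\rm per}(L)$ consist of the restrictions to $Q_L$ of functions that satisfy this condition on $\mathbb R^d$ and have period $L$ in each coordinate. For $\beta>0$, let $\mathbf G_0(L,\beta)$ consist of those $f\in\mathbf G_{\rm per}(L)$ such that $|f^{(j)}|\le\beta L^{k-j}$ for $j<k$ and, if $d=1$, also $f^{(j)}(0)=0$ for $j<k$. On the unit cube put

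$$\mathbf F^1(M)=M\,\mathbf G(1),\qquad \mathbf F_0(M,\beta)=M\,\mathbf G_0(1,\beta).$$

ASSUMPTION 1. For some $\beta>0$, $\ \mathbf F_0(M,\beta)\subseteq\mathbf F\subseteq\mathbf F^1(M)$.

EXAMPLE 1. For $d=1$ the assumption holds for every class between $\mathbf F_1=\mathbf F_0(M,1)$ and $\mathbf F^1$. It still holds after imposing bounds $|f^{(j)}|\le B_j$, $j<k$, with $B_j>0$.

EXAMPLE 2. For $k=1$ it holds for the functions on $[0,1]^d$ whose partial derivatives are bounded by $M$, with or without periodicity or a bound on $|f|$.

Write $r(\mathbf H)$ for the minimax risk of a class $\mathbf H$ of functions on $Q_L$ at noise level 1. Let $\mathbf F$ be the image of $\mathbf H$ under $g\mapsto ML^{-k}g(L\,\cdot)$. A change of variables in (1) and (2) gives

$$R(\mathbf F,\sigma)=M^qL^{-kq-d}\,r(\mathbf H)\qquad\text{when }L=(M/\sigma)^{2/m}. \tag{6}$$

This map carries $\mathbf G(L)$ onto $\mathbf F^1(M)$ and $\mathbf G_0(L,\beta)$ onto $\mathbf F_0(M,\beta)$. For $q=2$ the factor in (6) is $\sigma^2$.

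Call a nonempty $\mathbf H\subseteq\mathbf G(L)$ *pinned* if, for each $j<k$, the boundary values of $f^{(j)}$ are the same for all $f\in\mathbf H$. Define

$$N(L)=r(\mathbf G(L)),\qquad P(L)=r(\mathbf G_{\rm per}(L)),\qquad D(L)=\sup_{\mathbf H\ \rm pinned}r(\mathbf H).$$

We now construct the local change of scale. Let $\ell\ge1$ and $\Lambda\ge5\ell$. With $\kappa(s)=s^m/(1+s^m)$, define for $0\le y\le\Lambda$

$$w(y)=\kappa\Big(\frac y\ell\Big)\kappa\Big(\frac{\Lambda-y}\ell\Big),\qquad \phi(y)=\int_0^yw(s)\,ds,\qquad L=\phi(\Lambda). \tag{7}$$

Put $\lambda(y)=\ell+\min(y,\Lambda-y)$ and $\varepsilon=(\ell/\lambda)^m$. We have $1-\kappa(s)\ge(1+s)^{-m}$, and $|\kappa^{(j)}(s)|\le C(1+s)^{-m-j}$ for $1\le j\le k$. Hence

$$0\le w\le1-\varepsilon,\qquad |w^{(j)}|\le C\varepsilon\lambda^{-j}\quad(1\le j\le k). \tag{8}$$

Since $m\ge3$,

$$0\le\Lambda-L=\int_0^\Lambda(1-w)\le2\ell\int_0^\infty\frac{ds}{1+s^m}\le3\ell. \tag{9}$$

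Let $\rho_1(x)=\ell+\min(x,L-x)$ on $[0,L]$, and $\rho(x)=\min_i\rho_1(x_i)$ on $Q_L$. Then $\ell\le\rho\le L$, and $\rho$ is Lipschitz with constant 1 for the maximum norm. From $y-3\ell\le\phi(y)\le y$ and symmetry,

$$\rho_1(\phi(y))\le\lambda(y)\le4\rho_1(\phi(y)). \tag{10}$$

For $f$ on $Q_L$, $y\in Q_\Lambda$ and $x\in Q_L$, set

$$(\mathcal Tf)(y)=f(\phi(y_1),\dots,\phi(y_d))\prod_iw(y_i),\qquad \omega(x)=\prod_iw(\phi^{-1}(x_i)).$$

A change of variables shows that

$$\int_{Q_\Lambda}|\mathcal Tf|^s=\int_{Q_L}\omega^{s-1}|f|^s,\qquad s\ge1, \tag{11}$$

and (8)–(10) give

$$1-\omega\ge\Big(\frac\ell{4\rho}\Big)^m,\qquad \int_{Q_L}(1-\omega)\le3d\,\ell L^{d-1}. \tag{12}$$

Finally, write $\|v\|_\rho=\sup_x|v(x)|/\rho(x)^k$. The next lemma says that $\mathcal T$ turns a small ball for this norm into a translate of a pinned class, with no increase in the Lipschitz constant.

LEMMA 1. *There is $\theta\in(0,1]$, depending only on $k$ and $d$, with the following property. For $p\in\mathbf G(L)$ let $\mathbf B_p=\{f\in\mathbf G(L):\|f-p\|_\rho\le\theta\}$. Then there is a bounded function $e_p$ such that $\{\mathcal Tf-e_p:f\in\mathbf B_p\}$ is a pinned subset of $\mathbf G(\Lambda)$.*

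PROOF. *The case $d=1$.* Let $f\in\mathbf B_p$ and $v=f-p$, so that $|v^{(k)}|\le2$ a.e. Given $x$, take an interval $J\subseteq[0,L]$ containing $x$, of length $h=\theta^{1/k}\rho(x)$. On $J$ we have $\rho\le2\rho(x)$ and hence $|v|\le2^kh^k$. The Taylor polynomial of $v$ at $x$ of degree $k-1$ is therefore bounded by $Ch^k$ on $J$. Equivalence of norms on polynomials gives

$$|v^{(j)}(x)|\le Ch^{k-j}\le C\theta^{1/k}\rho(x)^{k-j},\qquad j<k. \tag{13}$$

Repeated differentiation yields, for $i\le k$ (almost everywhere if $i=k$),

$$(\mathcal Tv)^{(i)}=\sum_{j=0}^ia_{ij}\,v^{(j)}\circ\phi,\qquad a_{00}=w,\qquad a_{i+1,j}=a_{ij}'+wa_{i,j-1},$$

where $a_{ij}=0$ unless $0\le j\le i$. By induction $a_{ii}=w^{i+1}$, and $a_{ij}$ is a fixed linear combination of products of $w$ and its derivatives, with total order of differentiation $i-j$. So (8) gives $|a_{kj}|\le C\varepsilon\lambda^{j-k}$ for $j<k$. Since $w$ vanishes to order $m>k$ at $0$ and $\Lambda$, the function $\mathcal Tv$ and its first $k-1$ derivatives vanish at both points.

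Let $u$ be a $k$-fold primitive of $w^{k+1}\,p^{(k)}\circ\phi$, and put $e_p=\mathcal Tp-u$. Then $g=\mathcal Tf-e_p=u+\mathcal Tv$ has the same boundary data as $u$. Also $g^{(k-1)}$ is absolutely continuous, and

$$g^{(k)}=w^{k+1}f^{(k)}\circ\phi+\sum_{j<k}a_{kj}\,v^{(j)}\circ\phi .$$

By (8), (10) and (13), $|g^{(k)}|\le1-\varepsilon+C\theta^{1/k}\varepsilon$. This is at most 1 for small $\theta$.

*The case $k=1$, $d\ge2$.* For a function $u$ of one variable let $\mathcal T_1u=w\cdot(u\circ\phi)$ and

$$(\mathcal U_1u)(y)=(\mathcal T_1u)(y)+\int_y^{\Lambda/2}u(\phi(s))\,w'(s)\,ds .$$

The function $(\log\kappa)'(s)=m/(s(1+s^m))$ is decreasing. So $w$ is log-concave and symmetric, and it increases up to $\Lambda/2$ and decreases afterwards. Thus $\mathcal T_1$ and $\mathcal U_1-\mathcal T_1$ are positive operators. Moreover

$$\mathcal U_11=w(\Lambda/2)\le1,\qquad(\mathcal U_1u)'=w^2\,u'\circ\phi .$$

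Let $\mathcal U$ apply $\mathcal U_1$ in every coordinate, and put $e_p=\mathcal Tp-\mathcal Up$. Then $g=\mathcal Tf-e_p=\mathcal Up+\mathcal T(f-p)$ equals $\mathcal Up$ on the boundary.

Fix $y_2,\dots,y_d$. Let $\bar{\mathcal U}$ and $\bar{\mathcal T}$ denote the two operators applied in the last $d-1$ coordinates and evaluated at these values. Define functions of $x_1$ by $u=\bar{\mathcal U}p$ and $v=\bar{\mathcal T}(f-p)$. Then $g=\mathcal U_1u+\mathcal T_1v$ and

$$\partial_1g=w^2\,(u+v)'\circ\phi+w'\,v\circ\phi .$$

The function $u+v=\bar{\mathcal T}f+(\bar{\mathcal U}-\bar{\mathcal T})p$ is an integral of 1-Lipschitz functions of $x_1$ against a positive measure of mass at most 1. Hence $|(u+v)'|\le1$. By (10), $|v\circ\phi|\le\theta\lambda$. Therefore $|\partial_1g|\le1-\varepsilon+C\theta\varepsilon\le1$ for small $\theta$. The other coordinates are handled in the same way. □

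## 3. Upper and lower bounds.

We first record some standard facts. For a cube $J\subseteq Q_L$ of side $h$, let $\Pi_J$ be the projection in $L_2(J)$ onto polynomials of degree less than $k$. This space has an orthonormal basis $\psi_1,\dots,\psi_k$ with

$$|\psi_a|\le Ch^{-d/2},\qquad\text{and}\qquad\sup_J|f-\Pi_Jf|\le Ch^k\quad\text{for }f\in\mathbf G(L). \tag{14}$$

The second bound follows from Taylor's formula. Projecting the data on unit cubes gives, for every $L\ge1$, an estimator $\delta_0$ such that

$$E|\delta_0(x)-f(x)|^q\le K\qquad\text{for all }x\in Q_L,\ f\in\mathbf G(L), \tag{15}$$

where $K$ depends only on $k,d,q$. In particular $N(L)\le KL^d$.

LEMMA 2. *If $L\ge1$ and $\emptyset\ne\mathbf H\subseteq\mathbf G(L)$, then $r(\mathbf H)$ is attained by an estimator and equals the supremum of the Bayes risks of finitely supported priors on $\mathbf H$.*

PROOF. Call the supremum $B$. Clearly $B\le r(\mathbf H)<\infty$. Fix $f_0\in\mathbf H$ and consider estimators in the reflexive space $L_q(P_{f_0}\times dx)$. The laws $P_f$ are equivalent. The risk at each $f$ is convex and, by Fatou's lemma, lower semicontinuous. Hence the sets

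$$\{\delta:\text{the risks at }f_0\text{ and at }f\text{ are at most }B+\eta\},\qquad f\in\mathbf H,\ \eta>0,$$

are weakly compact. Any finitely many of them intersect, by the minimax theorem for a finite parameter set and a convex loss. So they have a common point. □

If $L'\ge L\ge1$, cover $Q_{L'}$ by $\lceil L'/L\rceil^d$ translates of $Q_L$ lying inside it. At each point use the minimax estimator of the first translate containing that point. As in Low (1993), this gives $N(L')\le\lceil L'/L\rceil^dN(L)$. Consequently

$$c:=\inf_{L\ge1}\frac{N(L)}{L^d}=\lim_{L\to\infty}\frac{N(L)}{L^d}. \tag{16}$$

### Lower bounds.

Copies of a pinned class can be joined together whatever its boundary values are.

LEMMA 3. *For $\Lambda\ge1$ and integers $n\ge1$,*

$$r\big(\mathbf G_0(2^kn\Lambda,\ d/n)\big)\ge(2^kn)^dD(\Lambda). \tag{17}$$

PROOF. Let $\mathbf H\subseteq\mathbf G(\Lambda)$ be pinned. Subtracting a fixed polynomial, we may assume $f^{(j)}(0)=0$ for $j<k$ and all $f\in\mathbf H$. Divide the large cube into blocks of side $\Lambda$, and choose an arbitrary $f_i\in\mathbf H$ for each block $i$.

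If $d\ge2$, let $\tau(t)=\operatorname{dist}(t,2\Lambda\mathbb Z)$ and use the function $f_i(\tau(x_1),\dots,\tau(x_d))$ on block $i$. The pieces agree on common faces. The resulting function is periodic and bounded by $d\Lambda$, so it lies in the class in (17).

If $d=1$, call $(f^{(j)}(x))_{j<k}$ the jet of $f$ at $x$, and let $v$ be the common jet at $\Lambda$ of the members of $\mathbf H$. Let $S$ be the matrix taking the jet at $0$ of a polynomial of degree less than $k$ to its jet at $\Lambda$. Then $(I-S)^k=0$. We use the signs $s_i=\pm1$ of Prouhet (1851), defined by

$$\sum_{i=0}^{2^k-1}s_it^i=\prod_{j=0}^{k-1}(1-t^{2^j}).$$

On block $i$, $0\le i<2^k$, use $s_{2^k-1-i}f_i(x-i\Lambda)$ plus the polynomial of degree less than $k$ whose jet at $i\Lambda$ is $z_i$, where

$$z_0=0,\qquad z_{i+1}=Sz_i+s_{2^k-1-i}\,v .$$

The jets match at each junction, and the polynomials do not depend on the choice of the $f_i$. The final jet is $\prod_{j<k}(I-S^{2^j})v$, which is zero because each factor is divisible by $I-S$. Repeat the construction on each of the $n$ groups of $2^k$ blocks. The jets of the resulting function vanish at all multiples of $2^k\Lambda$, so its $j$th derivative is bounded by $(2^k\Lambda)^{k-j}$. It therefore lies in the class in (17).

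In both cases each block carries a copy of the problem for $\mathbf H$, up to a known reflection, sign and added function. Draw the $f_i$ independently from a finitely supported prior on $\mathbf H$. The posterior is a product, so the Bayes risks of the blocks add. Lemma 2 now gives (17). □

THEOREM 1. (a) *We have $c>0$, and $D(L)\le cL^d\le N(L)$ for all $L\ge1$.*

(b) *Let $q=2$ and $c_*=\liminf_{L\to\infty}P(L)/L^d$. If $c_*>0$, there is $b>0$ such that*

$$N(L)\ge c_*L^d+bL^{d-1}\qquad\text{for all }L\ge1. \tag{18}$$

We shall see in the proof of Theorem 3 that $c_*=c$.

PROOF. (a) By (17), $(2^kn)^dD(L)\le N(2^knL)$. Let $n\to\infty$ and use (16). A pinned class with two distinct members has positive minimax risk, because the two laws are equivalent. Hence $c\ge D(1)>0$.

(b) Let $n\ge2$ be large and regard $Q_{nL}$ as a torus. By Lemma 2 there is a finitely supported prior on $\mathbf G_{\rm per}(nL)$ with Bayes risk at least $P(nL)-1$. Translate the random function by an independent uniform point of the torus. The new prior has Bayes risk $B\ge P(nL)-1$, since revealing the translation restores the original problem.

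Let $\mu=E(f\mid X)$ and $v=f-\mu$. The prior and the noise are translation invariant, so $v$ is a stationary random field. For large $n$,

$$c_*/2\le Ev(x)^2=B/(nL)^d\le K .$$

Both $f$ and $\mu$ lie in $\mathbf G_{\rm per}(nL)$. If $k=1$, then $v$ is Lipschitz with constant 2 in each coordinate. If $k\ge2$, Parseval's identity, the inequality $t^2\le1+t^{2k}$ and stationarity give $Ev'(x)^2\le K+4$. In either case $E(v(x)-v(x'))^2\le C|x-x'|^2$. So there is $h\in(0,1]$, independent of $n$ and $L$, such that

$$E\,v(x)v(x')\ge c_*/4\qquad\text{whenever }\max_i|x_i-x_i'|\le2h. \tag{19}$$

Divide the torus into $n^d$ blocks of side $L$. Let $\delta$ apply on each block the minimax estimator for $\mathbf G(L)$, using only the data from that block. Then

$$n^dN(L)\ge E\|\delta-f\|_2^2=B+E\|\delta-\mu\|_2^2. \tag{20}$$

In each block place $\lfloor L/h\rfloor^{d-1}$ nonoverlapping cubes of side $h$ against the face on which $x_1$ is largest. Let $I$ be one of them, and $\tilde I$ its mirror image in that face, which lies in another block. Put $\chi=h^{-d/2}1_I$, $\tilde\chi=h^{-d/2}1_{\tilde I}$ and $\zeta=\int\tilde\chi\,dW$.

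The standard normal variable $\zeta$ is independent of the pair formed by $f$ and the data in the block containing $I$. Thus $E[\langle\delta-f,\chi\rangle\zeta]=0$. On the other hand,

$$\zeta=\Big(\int\tilde\chi\,dX-\langle\mu,\tilde\chi\rangle\Big)-\langle v,\tilde\chi\rangle .$$

The term in parentheses is a function of $X$, and $E(v\mid X)=0$. Since $\delta-\mu=(\delta-f)+v$, it follows from (19) that

$$E[\langle\delta-\mu,\chi\rangle\zeta]=-E[\langle v,\chi\rangle\langle v,\tilde\chi\rangle]\le-h^dc_*/4 .$$

By the Cauchy–Schwarz inequality, $E\langle\delta-\mu,\chi\rangle^2\ge(h^dc_*/4)^2$. The functions $\chi$ are orthonormal, so Bessel's inequality gives

$$E\|\delta-\mu\|_2^2\ge n^d\Big(\frac L{2h}\Big)^{d-1}\Big(\frac{h^dc_*}4\Big)^2 .$$

Insert this in (20), divide by $n^d$ and let $n\to\infty$. □

### Upper bounds.

The next theorem reverses the inequality $D\le N$, at the cost of a thin boundary layer.

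THEOREM 2. *There are constants $A$ and $\Lambda_0$, depending only on $k,d,q$, such that the following holds. Let $\Lambda\ge\Lambda_0$ and $\ell=(A\log\Lambda)^{1/m}$, and let $L$ be given by* (7). *Then*

$$N(L)\le D(\Lambda)+C\ell\Lambda^{d-1}. \tag{21}$$

PROOF. The constants in this proof do not depend on $A$. Fix a finitely supported prior $\pi$ on $\mathbf G(L)$, and let $B_\pi(x)$ be the Bayes risk for estimating $f(x)$ under the loss $|\cdot|^q$. The integrated posterior loss is minimized pointwise, so the Bayes risk of $\pi$ is $\int B_\pi$. By (15), $B_\pi\le K$. By Lemma 2 it is enough to bound $\int B_\pi$ by the right side of (21).

*Step 1: splitting the observation.* With independent white noises, consider

$$dY=\mathcal Tf\,dy+dW^{(1)}\ \text{ on }Q_\Lambda,\qquad dZ=\sqrt{1-\omega}\,f\,dx+dW^{(2)}\ \text{ on }Q_L .$$

By (11), the map $f\mapsto(\mathcal Tf,\sqrt{1-\omega}\,f)$ is a linear $L_2$ isometry. Under each parameter value, the likelihood ratios of $(Y,Z)$ therefore have the same joint law as those of the original observation. So $B_\pi(x)$ is also the pointwise Bayes risk given $(Y,Z)$.

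*Step 2: a preliminary estimate from $Z$.* Partition $Q_L$ into $\lceil L\rceil^d$ equal cubes. Let $\gamma\in(0,1]$ be a small constant, and take $\Lambda$ so large that $\gamma\ell\ge1$. For a cube $I$ of the partition with center $z$, choose a cube $J$ of side $h=\gamma\rho(z)$ with $I\subseteq J\subseteq Q_L$. With the basis in (14), set

$$\tilde f(x)=\sum_{a=1}^k\psi_a(x)\int_J\psi_a\,(1-\omega)^{-1/2}\,dZ,\qquad x\in I .$$

We have $\rho\ge\rho(z)/2$ on $I$ and $\rho\le2\rho(z)$ on $J$. The mean of $\tilde f$ on $I$ is $\Pi_Jf$. By (14) we can fix $\gamma$ so that the bias is at most $\theta\rho^k/4$ everywhere, with $\theta$ as in Lemma 1.

By (12), each of the $k$ stochastic integrals has variance at most $(8\rho(z)/\ell)^m$. In $\|\tilde f-f\|_\rho$ its centered value is multiplied by at most $Ch^{-d/2}\rho(z)^{-k}\le C\rho(z)^{-m/2}$. Hence

$$\xi:=\|\tilde f-f\|_\rho\le\theta/4+\max_{a\le\nu}|\zeta_a|,$$

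where $\nu=k\lceil L\rceil^d$ and the $\zeta_a$ are centered normal variables with variances at most $C_0\ell^{-m}$. It follows that

$$\Pr(\xi>\theta/2)\le2\nu\,\Lambda^{-A\theta^2/(32C_0)},\qquad E(1+\xi)^{2q}\le C\nu .$$

By the Cauchy–Schwarz inequality we can now fix $A$ so that, for all large $\Lambda$ and all $f\in\mathbf G(L)$,

$$2^q\Lambda^{kq+d}\,E\big[(1+\xi)^q\,1\{\xi>\theta/2\}\big]\le1. \tag{22}$$

Let $\hat p=\hat p(Z)$ minimize $\|\tilde f-p\|_\rho$ over the support of $\pi$, with ties broken in a fixed order. For $f$ in that support, $\|f-\hat p\|_\rho\le2\xi$.

*Step 3: the final estimate from $Y$.* Fix $p$ in the support of $\pi$. Apply the minimax estimator for the pinned class of Lemma 1 to the data $dY-e_p\,dy$, and call the result $\hat g$. Solve $\mathcal T\delta=\hat g+e_p$ pointwise in the interior of the cube. Let $\delta_p(x)$ be $\delta(x)$ truncated to the interval with endpoints $p(x)\pm\theta\rho(x)^k$.

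For $f\in\mathbf B_p$ the truncation cannot increase the error at any point. So (11) gives

$$E\int\omega^{q-1}|\delta_p-f|^q\le D(\Lambda),\qquad f\in\mathbf B_p. \tag{23}$$

Now use $\delta_{\hat p}$. Given $f$, the observations $Y$ and $Z$ are independent. On the event $\{\xi\le\theta/2\}$ we have $f\in\mathbf B_{\hat p}$, so (23) applies conditionally on $Z$. On the complementary event we use

$$|\delta_{\hat p}-f|\le(\theta+2\xi)\rho^k\le2(1+\xi)\Lambda^k$$

together with (22). Averaging over $\pi$ yields

$$\int\omega^{q-1}B_\pi\le E\int\omega^{q-1}|\delta_{\hat p}-f|^q\le D(\Lambda)+1 .$$

*Step 4: removing the weight.* Since $1-\omega^{q-1}\le q(1-\omega)$, (12) gives

$$\int(1-\omega^{q-1})B_\pi\le3dqK\,\ell L^{d-1}.$$

Adding the last two displays proves (21). □

Combining the lower and upper bounds gives the main result.

THEOREM 3. *Let $1<q<\infty$, let $d=1$ or $k=1$, and put $L=(M/\sigma)^{2/(2k+d)}$. Let $c=c(k,d,q)\in(0,\infty)$ be given by* (16).

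(a) *There are $C_\beta$ and $L_\beta$, depending only on $k,d,q,\beta$, such that every $\mathbf F$ satisfying Assumption 1 obeys*

$$\left|\frac{R(\mathbf F,\sigma)}{M^qL^{-kq}}-c\right|\le C_\beta\,\frac{(\log L)^{1/(2k+d)}}L,\qquad L\ge L_\beta. \tag{24}$$

(b) *If $q=2$, there is $b=b(k,d)>0$ such that*

$$\frac{R(\mathbf F^1(M),\sigma)}{M^2L^{-2k}}-c\ge\frac bL,\qquad L\ge1. \tag{25}$$

PROOF. For the moment let $\Lambda$, $\ell$ and $L=L(\Lambda)$ be as in Theorem 2. Theorems 1(a) and 2, with (9), give

$$cL^d\le N(L)\le D(\Lambda)+C\ell\Lambda^{d-1}\le c\Lambda^d+C\ell\Lambda^{d-1}\le cL^d+C'\ell\Lambda^{d-1}.$$

All terms of this chain therefore agree to within $C'\ell\Lambda^{d-1}$. In particular, for all large $\Lambda$,

$$D(\Lambda)\ge c\Lambda^d-C\Lambda^{d-1}(\log\Lambda)^{1/m}. \tag{26}$$

The function $L(\Lambda)$ is continuous and asymptotic to $\Lambda$, so it takes every sufficiently large value. Hence, for all large $L$,

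$$N(L)\le cL^d+CL^{d-1}(\log L)^{1/m}. \tag{27}$$

Next, given a large $L$, apply Lemma 3 with $n=\lceil d/\beta\rceil$ and $\Lambda=L/(2^kn)$. By (26),

$$r(\mathbf G_0(L,\beta))\ge cL^d-C_\beta L^{d-1}(\log L)^{1/m}. \tag{28}$$

Part (a) follows from (27), (28), Assumption 1 and (6).

Since $\mathbf G_0(L,1)\subseteq\mathbf G_{\rm per}(L)\subseteq\mathbf G(L)$, the same two bounds show that $c_*=c>0$. Part (b) now follows from Theorem 1(b) and (6). □

EXAMPLE 1 (Continued). For $d=1$ and $q=2$ we have $M^2L^{-2k}=\sigma^2L$, so (24) and (25) become (4) and (5), with $c_k=c(k,1,2)$. The rescaled version of $\mathbf F_1$ is pinned, so Theorem 1(a) also gives $R(\mathbf F_1,\sigma)\le c_k\sigma^2L$ for $L\ge1$. Whatever the value of $T$, the ratio of the two sides of (3) therefore satisfies, for large $L$,

$$1+\frac{b_k}{c_kL}\le\frac{R(\mathbf F^1,\sigma)}{R(\mathbf F_1,\sigma)}\le1+C\,\frac{(\log L)^{1/(2k+1)}}L .$$

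This determines the accuracy of Low's bracketing up to the logarithmic factor. For his periodic Lipschitz class, with $M$ fixed and $\sigma=n^{-1/2}$,

$$R(\mathbf F_{\rm per},n^{-1/2})=c_1M^{2/3}n^{-2/3}+O\big(n^{-1}(\log n)^{1/3}\big).$$

His other example, $\{f:0\le f'\le M\}$, is the translate of $\mathbf F^1(M/2)$ by $Mt/2$. For large $n$ its minimax risk exceeds $c_1(M/2)^{2/3}n^{-2/3}$ by at least $b_1/n$ and at most $C(\log n)^{1/3}/n$.

EXAMPLE 2 (Continued). For $k=1$, $q=2$ and large $L$,

$$bL^{d-1}\le\sigma^{-2}R(\mathbf F^1(M),\sigma)-cL^d\le CL^{d-1}(\log L)^{1/(d+2)} .$$

The leading term is proportional to the volume of the rescaled cube. Up to the logarithm, the second term has the order of its surface area.

REMARK. The logarithm enters only through (22), where the preliminary estimate must fail with polynomially small probability. We do not know whether it can be removed, or whether the periodic class has a smaller remainder than $\mathbf F^1$. The argument gives no closed form for $c$, and it does not cover noninteger smoothness or the case in which both $k$ and $d$ exceed 1.
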